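\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ent}{\mathsf H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{Deducing Truth from Partial Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents report on a hidden event through unknown, independent and invertible channels. N\"otzel and Swetly showed that the distribution of the event and the channels can be recovered if at least three agents each see the whole event. What if nobody sees the whole event?

We assume only that any two events look different to at least three agents. The hidden views then form an unknown code of minimum distance three, which takes the place of the repetition code. We prove that every change of channels linking two such explanations of the same data is a diagonally rescaled orthogonal matrix, and that it can mix letters only where both explanations are weighted orthogonal arrays. Hence there are always only finitely many explanations, and simple tests on pairs of agents guarantee that there is just one. Dual codes show that exceptions exist. For binary linear codes we obtain a necessary and sufficient condition. As a consequence, $K=2^m$ binary agents can identify every distribution with full support on a suitable set of $2^K/(2K)$ events, under all invertible channels. This is within a factor two of the sphere-packing bound, whereas the Kruskal and Lovitz--Petrov conditions cannot hold for more than $K2^{K/2}$ events.
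\end{abstract}

\section{Introduction}
How much of an event must a witness have seen?

In the model of N\"otzel and Swetly \cite{NS}, every witness has seen all of it. An event $i\in\{1,\ldots,L\}$ is drawn from an unknown distribution, and each of $K$ agents passes $i$ through an unknown invertible channel. The main theorem of \cite{NS} says that for $K\geq3$ the joint distribution of the reports determines the source and the channels, up to the names of the events.

Real witnesses see different aspects of an event. One notices the colour of a car and another its direction, and we may not know beforehand who noticed what. We therefore describe an event by a word $x=(x_1,\ldots,x_K)$, of which agent $k$ receives only the letter $x_k$. The words that can occur form a code $C$. The code, the probabilities of its words and the channels are all unknown. In \cite{NS}, $C$ is the repetition code $\{(i,\ldots,i)\}$, whose minimum distance is $K$. This suggests a question:
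\begin{center}
\emph{Are three copies needed, or only distance three?}
\end{center}

\emph{Our main result is that distance three suffices, apart from one rigid kind of exception. If two sources of distance at least three explain the same data, then the channels of each agent differ by an orthogonal matrix, up to diagonal rescaling. Letters mixed by this matrix are statistically indistinguishable in all pair marginals of a reweighted source. In particular, source and channels are determined as soon as no two letters of an agent are compatible with exactly the same letters of the other agents.}

The repetition code passes this test, so the theorem of \cite{NS} is a special case. The result needs no genericity, and the channels may be arbitrarily noisy. The exception does occur: a linear code and its dual can produce the same data.

{\bf Outline of the paper.} Section \ref{sec:notation} turns the problem into an equation between tensors, and Section \ref{sec:definitions} collects the definitions. Results and examples are in Section \ref{sec:results}, and the proofs follow in Section \ref{sec:proofs}. The appendix (Section \ref{sec:appendix}) supplies two facts about diagonal scaling. Section \ref{sec:open} lists what remains open.

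\subsection{Historical notes and related approaches}
The main theorem of \cite{NS} also follows from Kruskal's theorem on tensor decompositions \cite{Kruskal}, whose use for latent variables was developed in \cite{AMR}. Lovitz and Petrov \cite{LP} weakened Kruskal's hypothesis. More recently, Sivan \cite{Sivan} gave a polynomial-time algorithm under their condition, and Wang and Yuan \cite{WY} weakened it further for sparse nonnegative decompositions. These results compare a decomposition with all decompositions that have no more terms. We compare it with all explanations of distance at least three, however many terms they have. Neither kind of statement contains the other. Ours reaches exponentially more hidden events than the conditions of \cite{Kruskal,LP} allow (Remark \ref{rem:LP}).

Our model is a Tucker decomposition with a sparse core. Uniqueness of nonnegative Tucker decompositions is obtained in \cite{SBG} from sparsity of the factors, whereas our channels may have no zero entries. Ribot \cite{Ribot} studies cores of distance two with factors that are assumed to be orthogonal. For us, orthogonality is the conclusion. Lin and Xu \cite{LX} characterize identifiability when binary views are generated by Boolean factor models.

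The closest results come from quantum information. Burchardt and Raissi \cite[Prop.~2]{BR} show that local equivalences between $t$-uniform states of minimal support on more than $2t$ parties are monomial. In our setting this is Theorem \ref{thm:unique}(iii) for uniform distributions on MDS codes. Riedel \cite{Riedel} proves that observables with suitably placed redundant records are compatible, with the inner products given in advance. The Kempf--Ness theorem \cite{KN} reduces invertible local equivalence to unitary equivalence for tensors whose one-party marginals are maximally mixed. A source on a general code cannot be rescaled to that form, and most of our work goes into doing without this hypothesis.

Several tools are borrowed. The entropy inequality in Step 1 of the main proof belongs to the theory of Strassen's support functionals \cite{Strassen} and their evaluation on tensors of distance two \cite{CVZ}. The averaging argument that follows it imitates Kempf \cite{Kempf}. Step 2 uses the convexity of \cite{KN} and the squared norm of the moment map \cite{Ness}. The identity in Lemma \ref{lem:dual} is the classical Poisson summation formula for codes \cite{MS,HR}; see \cite{ZZST} for a recent use in local unitary equivalence. The Fourier argument for Theorem \ref{thm:generic} is an instance of Delsarte's method \cite{Delsarte}.

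\section{Notation, problem statement and the multilinear framework}\label{sec:notation}
\subsection{Notation}
Let $[L]=\{1,\ldots,L\}$ and $\Omega=[L_1]\times\cdots\times[L_K]$, where all $L_k\geq2$. We identify $\R^\Omega$ with $\R^{L_1}\otimes\cdots\otimes\R^{L_K}$. Norms are Euclidean, also for matrices, and $T^2$ is the entrywise square of a tensor $T$. Logarithms are natural and $\Ent$ is the entropy.

A code $C\subset\Omega$ is \emph{full} if every letter of every alphabet occurs in some word. It has \emph{distance at least $d$} if distinct words differ in at least $d$ positions. We apply both terms to a tensor through its support. A \emph{source} is a full probability distribution on $\Omega$.

A channel is a column-stochastic matrix. As in \cite{NS}, $Gl_1(L)$ denotes the invertible real $L\times L$ matrices with column sums one. The symbols $D_k,D'_k$ always denote diagonal matrices with positive diagonal. For a family of matrices $X_1,\ldots,X_K$ we write $X=X_1\otimes\cdots\otimes X_K$, and likewise for other letters.

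\subsection{Problem statement}\label{sec:problem}
Let $P,P'$ be sources of distance at least two, possibly on different alphabets. Let $W_k,V_k$ be channels that are injective as matrices, and suppose that
\begin{equation}\label{eq:output}
(W_1\otimes\cdots\otimes W_K)P=(V_1\otimes\cdots\otimes V_K)P'.
\end{equation}
Write $P$ as a matrix whose rows are indexed by the $k$th letter. The rows are nonzero and have disjoint supports, so they are linearly independent. The corresponding matrix of the common output therefore has column space $\ran W_k$, and by symmetry also $\ran V_k$. Thus the hidden alphabets have the same sizes, and $V_k=W_kX_k$ for a unique $X_k\in Gl_1(L_k)$. Equation \eqref{eq:output} becomes
\begin{equation}\label{eq:main}
P=(X_1\otimes\cdots\otimes X_K)P'.
\end{equation}
Conversely, every solution of \eqref{eq:main} with $X_k\in Gl_1(L_k)$ arises in this way. Let $O_k$ be the matrix with all entries $1/L_k$. For small $\varepsilon>0$, both $W_k=(1-\varepsilon)O_k+\varepsilon I$ and $W_kX_k=(1-\varepsilon)O_k+\varepsilon X_k$ are invertible channels.

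\subsection{Multilinear framework}
Let $A^{[k]}$ denote the matrix $A$ acting on the $k$th tensor factor, and put $\widehat A=\sum_kA_k^{[k]}$ for a family $(A_k)$. For a unit tensor $T$, let $m(T)=(m_1,\ldots,m_K)$ be the tuple of one-letter marginals of the distribution $T^2$.

If $T$ has distance at least two, no two words of its support differ only at position $k$. Hence
\begin{equation}\label{eq:two}
\langle T,A^{[k]}T\rangle=\sum_am_k(a)A(a,a),\qquad
\|A^{[k]}T\|^2=\sum_am_k(a)\|Ae_a\|^2 .
\end{equation}
If $T$ has distance at least three, then moreover
\begin{equation}\label{eq:three}
\langle A^{[k]}T,B^{[j]}T\rangle=0\qquad\text{whenever $j\neq k$ and $A$ has zero diagonal.}
\end{equation}
Indeed, a common point of the two supports would give two words of $\supp T$ that differ at $k$ and agree outside $\{j,k\}$. Let $A_k^\circ$ be the off-diagonal part of $A_k$. For distance at least three, \eqref{eq:two} and \eqref{eq:three} give
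\begin{equation}\label{eq:off}
\sum_{x\notin\supp T}(\widehat AT)(x)^2=\sum_k\sum_am_k(a)\|A_k^\circ e_a\|^2 .
\end{equation}

\section{Definitions}\label{sec:definitions}
\begin{definition}[Identifiability]
Let $P$ be a source of distance at least three. An \emph{alternative} to $P$ is a solution $(P',X_1,\ldots,X_K)$ of \eqref{eq:main} in which $P'$ is a source of distance at least three and $X_k\in Gl_1(L_k)$. We call $P$ \emph{identifiable} if in every alternative all $X_k$ are permutation matrices.
\end{definition}
By Section \ref{sec:problem}, this means that for all injective channels the output determines the hidden alphabets, the code, its probabilities and the channels. They are determined up to renaming the letters of each agent, among all explanations of distance at least three.

\begin{definition}[Blocks and cells]
For an invertible matrix $X_k$, join row $a$ to column $b$ if $X_k(a,b)\neq0$. The connected components of this bipartite graph partition the rows into \emph{row blocks} and the columns into \emph{column blocks}. Given a partition of every alphabet into blocks, a \emph{cell} is a product $B_1\times\cdots\times B_K$ of one block from each alphabet.
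\end{definition}
Each component has as many rows as columns. Thus $X_k\in Gl_1(L_k)$ is a permutation matrix exactly if all its row blocks are singletons.

\begin{definition}[Strength]
A function $\pi\geq0$ on $\Omega$ has \emph{strength $t$ on the cells} if, for every cell $B$ and every $J\subset[K]$ with $|J|\leq t$, the $J$-marginal of the restriction $\pi|_B$ is constant on $\prod_{j\in J}B_j$.
\end{definition}
In other words, each nonzero $\pi|_B$ is a weighted orthogonal array of strength $t$.

\section{Main results, examples}\label{sec:results}
\begin{theorem}[Structure of all solutions]\label{thm:main}
Let $P$ and $P'$ be sources of minimum distances $d,d'\geq2$, with $\max(d,d')\geq3$. Let invertible real matrices $X_1,\ldots,X_K$ satisfy \eqref{eq:main}. Then there are positive diagonal matrices $D_k,D'_k$ such that:
\begin{enumerate}
\item[(a)] every $U_k=D_kX_k(D'_k)^{-1}$ is orthogonal;
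\item[(b)] $\pi=(DP)^2$ has strength $d'-1$ on the cells formed by the row blocks of the $X_k$, and $\pi'=(D'P')^2$ has strength $d-1$ on the cells formed by the column blocks.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypothesis on the distances is needed. Let $K=2$ and let $P=P'$ be uniform on the repetition code, so that $d=d'=2$. Any invertible doubly stochastic $X_1$ with positive entries solves \eqref{eq:main} together with $X_2=(X_1^\top)^{-1}$. No rescaling of $X_1$ is orthogonal.
\end{remark}

Part (b) is so restrictive that it usually forces all blocks to be singletons.

\begin{theorem}[Uniqueness of solution]\label{thm:unique}
Let $P$ be a source of minimum distance $d\geq3$.
\begin{enumerate}
\item[(i)] Suppose that for every $k$ and all letters $a\neq a'$ of agent $k$ there are an agent $j\neq k$ and a letter $c$ such that exactly one of $(a,c)$ and $(a',c)$ occurs as $(x_k,x_j)$ in $\supp P$. Then $P$ is identifiable.
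\item[(ii)] Suppose that $\pi^*(x)=P(x)^2\prod_kt_k(x_k)$ has uniform one-letter marginals for some positive functions $t_k$. Suppose also that for every $k$ and $a\neq a'$ there are $j\neq k$ and $c$ for which the pair marginal satisfies $\pi^*_{kj}(a,c)\neq\pi^*_{kj}(a',c)$. Then $P$ is identifiable.
\item[(iii)] In every alternative whose distance $d'$ satisfies $d+d'\geq K+3$, all $X_k$ are permutation matrices.
\item[(iv)] Without any further assumption, $P$ has only finitely many alternatives.
\end{enumerate}
\end{theorem}

For the repetition code of length $K\geq3$, condition (i) holds with $c=a$. If $P'$ also lives on the repetition code, the permutations $X_k$ must coincide. This is \cite[Theorem 1]{NS}.

\begin{example}[Partners who never agree]\label{ex:partners}
Let all $L_k=L\geq3$, let $K\geq6$ be even, and consider the words with $x_1\neq x_2$, $x_3\neq x_4$, and so on. Start from the words $(a,c,a,c,\ldots)$ with $a\neq c$, and add further such words greedily while keeping distance three. A ball of radius two has at most $(KL)^2$ points, so we obtain at least $(L(L-1))^{K/2}/(KL)^2$ words. For partners, $(a',a)$ occurs and $(a,a)$ does not. By (i), every source with this support is identifiable.
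\end{example}

The exceptions allowed by Theorem \ref{thm:main} are real.

\begin{lemma}[Dual codes]\label{lem:dual}
Let $\F$ be a finite field of characteristic two, and let $\chi(a)=(-1)^{\mathrm{Tr}(a)}$. Let $C\subset\F^K$ be a linear code such that $C$ and $C^\perp$ are full. Let $t_k:\F\to(0,\infty)$ satisfy $t_k(0)>\sum_{a\neq0}t_k(a)$, and put $\hat t_k(b)=\sum_at_k(a)\chi(ab)$. Then the sources
\[
P(x)\propto\mathbf 1_C(x)\prod_kt_k(x_k),\qquad P'(y)\propto\mathbf 1_{C^\perp}(y)\prod_k\hat t_k(y_k)
\]
satisfy \eqref{eq:main} with matrices $X_k\in Gl_1(|\F|)$ that have no zero entries.
\end{lemma}

For Reed--Solomon codes, the distances of $C$ and $C^\perp$ can be any $d,d'\geq2$ with $d+d'=K+2$. So the threshold in Theorem \ref{thm:unique}(iii) is sharp. The dual of the repetition code has distance two. Hence even the sources of \cite{NS} can cease to be unique if competitors of distance two are admitted.

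For binary linear codes, duality accounts for every support that carries a non-identifiable source. Recall that a linear code splits uniquely into a product of indecomposable codes on disjoint sets of coordinates. We call these its \emph{components}.

\begin{theorem}[Binary linear codes]\label{thm:linear}
Let $C\subset\F_2^K$ be a full linear code of distance at least three. Every source with support $C$ is identifiable if and only if each component of $C$ has two coordinates that agree on all words.
\end{theorem}

\begin{example}[One duplicated agent]\label{ex:hamming}
Take the Hamming code of length $2^m-1$, $m\geq3$, and repeat one coordinate. This gives $2^K/(2K)$ words of length $K=2^m$. Any two coordinates of the Hamming code lie in the support of a word of minimum weight three, so it is indecomposable. It remains so after the repetition. Hence every source with this support is identifiable. No binary code of distance three has more than $2^K/(K+1)$ words. Without the duplicated agent, Lemma \ref{lem:dual} produces non-identifiable sources.
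\end{example}

\begin{remark}\label{rem:LP}
Let all $L_k=L$, and view the output as a sum of $|C|$ product tensors. The Lovitz--Petrov condition, which contains Kruskal's, may be applied after merging the agents into groups \cite[Theorem 11]{LP}. It then requires $2|C|\leq1+\sum_i(r_i-1)$, where $r_1\geq r_2\geq\cdots$ are the ranks of the merged factors. Since $r_1\leq|C|$ and $\prod_ir_i\leq L^K$, it forces $|C|\leq\sum_{i\geq2}r_i\leq KL^{K/2}$. Examples \ref{ex:partners} and \ref{ex:hamming} exceed this bound by a factor exponential in $K$.
\end{remark}

Finally, we show how rare the exceptions are on codes that need not be linear. A binary \emph{simplex code} is a linear code whose coordinates are the nonzero linear forms on $\F_2^m$, each taken once.

\begin{theorem}[Rarity of the exceptions]\label{thm:generic}
Let $C$ be a full code of distance at least three.
\begin{enumerate}
\item[(i)] If any two letters of the same agent together occur in more than $1+\sum_k(L_k-1)$ words, then almost every source with support $C$ is identifiable.
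\item[(ii)] If all alphabets are binary, then almost every source with support $C$ is identifiable if and only if $C$ is not a translate of a simplex code.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}
\begin{proof}[{\bf Proof of Theorem \ref{thm:main}(a)}]
By symmetry, assume $d'\geq3$. A \emph{triple} $(T,T',X)$ consists of unit tensors $T$ and $T'$, of distance at least two and three respectively, and invertible matrices $X_k$ with $T=XT'/\|XT'\|$. Its \emph{rescalings} are the triples
\[
\big(DT/\|DT\|,\ D'T'/\|D'T'\|,\ (D_kX_k(D'_k)^{-1})_k\big).
\]
A \emph{degeneration} is a limit of rescalings in which every limit matrix is invertible. Supports can only shrink in the limit, so a degeneration is a triple, although its tensors need not be full. The set of degenerations is closed within the set of triples and is invariant under rescaling. In particular, a degeneration of a degeneration is again a degeneration.

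Start with $T=P/\|P\|$ and $T'=P'/\|P'\|$, with supports $C$ and $C'$. In Steps 1 and 2 we find a degeneration with orthogonal matrices and full tensors. Step 3 shows that orthogonality is already reached before the limit.

\medskip\noindent\emph{Step 1: the two sides have the same maximum-entropy marginals.}
Let $\mathcal M(C)$ be the polytope of tuples of one-letter marginals of distributions supported within $C$. Let $\lambda=(\lambda_k)$ maximize $\sum_k\Ent(\lambda_k)$ on $\mathcal M(C)$, with maximum $h$. All entries of $\lambda$ are positive, because $C$ is full and $-t\log t$ has infinite slope at zero. Put $w_k=-\log\lambda_k$ and $w(x)=\sum_kw_k(x_k)$. The derivative of the entropy sum at $\lambda$, in the direction of the marginals of the point mass at $x$, is $w(x)-h$. Hence
\[
w(x)\leq h\qquad(x\in C).
\]
Under a distribution with marginals $\lambda$, the mean of $w$ is $h$. Therefore $\lambda\in\mathcal M(C_0)$, where $C_0=\{x\in C:w(x)=h\}$. Define $\lambda',h',w',C'_0$ from $C'$ in the same way.

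Let $(g_{k,i})_i$ be any basis of $\R^{L_k}$ for each $k$. Let $v_k(i)$ and $c$ be real numbers such that the expansion of $T$ in the product basis involves only indices with $\sum_kv_k(i_k)\leq c$. We claim that
\begin{equation}\label{eq:entropy}
\max(h,h')\leq c+\sum_k\log\sum_ie^{-v_k(i)} .
\end{equation}
Fix $D$ and put $\tilde T=DT/\|DT\|$ and $\tilde m=m(\tilde T)$. Order each basis by nondecreasing $v_k$, and apply Gram--Schmidt to $(D_kg_{k,i})_i$ to obtain an orthonormal basis $(o_{k,i})_i$. This change is triangular, so the expansion of $\tilde T$ in the new product basis again involves only indices with $\sum_kv_k(i_k)\leq c$. The squared coefficients form a distribution $\mu$. By \eqref{eq:two}, its marginals are
\[
\mu_k(i)=\sum_ao_{k,i}(a)^2\,\tilde m_k(a).
\]
The matrix $(o_{k,i}(a)^2)$ is doubly stochastic. Together with Gibbs' inequality this gives
\[
\Ent(\tilde m_k)\leq\Ent(\mu_k)\leq\sum_i\mu_k(i)v_k(i)+\log\sum_ie^{-v_k(i)} .
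\]
Sum over $k$ and let $\tilde m\to\lambda$, which is possible by Lemma \ref{lem:dense} in the appendix. This proves the bound for $h$. The same argument for $T'$ and the bases $(X_k^{-1}g_{k,i})_i$ proves it for $h'$.

Now consider the two increasing chains of subspaces
\[
F_k(t)=\linspan\{e_a:w_k(a)\leq t\},\qquad F'_k(t)=\linspan\{X_ke_b:w'_k(b)\leq t\}.
\]
Any two chains of subspaces of a finite-dimensional space have a common adapted basis, that is, a basis containing a basis of every member of either chain. Let $(g_{k,i})_i$ be such a basis. Let $u_k(i)$ be the least $t$ with $g_{k,i}\in F_k(t)$, and define $u'_k(i)$ from $F'_k$ likewise. Then $u_k$ and $u'_k$ are rearrangements of $w_k$ and $w'_k$, so $e^{-u_k}$ and $e^{-u'_k}$ are probability vectors.

Each $e_a$ is a combination of vectors $g_{k,i}$ with $u_k(i)\leq w_k(a)$, and each $X_ke_b$ is a combination of vectors with $u'_k(i)\leq w'_k(b)$. Thus every index in the expansion of $T$ satisfies both $\sum_ku_k(i_k)\leq h$ and $\sum_ku'_k(i_k)\leq h'$. Applying \eqref{eq:entropy} to $v_k=(u_k+u'_k)/2$ gives
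\[
\max(h,h')\leq\frac{h+h'}2+\sum_k\log\sum_i\sqrt{e^{-u_k(i)}e^{-u'_k(i)}} .
\]
By Cauchy--Schwarz each inner sum is at most one, with equality only if $u_k=u'_k$. We conclude that $u_k=u'_k$ for every $k$, and hence $F_k(t)=F'_k(t)$ for all $t$.

It follows that $X_k$ is block triangular with respect to the level sets of $w_k$ and $w'_k$, with square diagonal blocks, and that $X_k(a,b)=0$ if $w_k(a)>w'_k(b)$. Let $X_k^0$ keep only the entries with $w_k(a)=w'_k(b)$. It is invertible. Rescale by $D_k=\diag(e^{sw_k})$ and $D'_k=\diag(e^{sw'_k})$, and let $s\to\infty$. We obtain a degeneration $(T_0,T'_0,X^0)$ with supports $C_0$ and $C'_0$. With $\Lambda_k=\diag(\lambda_k)$ and $\Lambda'_k=\diag(\lambda'_k)$, it satisfies $\Lambda_kX_k^0=X_k^0\Lambda'_k$.

\medskip\noindent\emph{Step 2: a full degeneration with orthogonal matrices.}
Let $\mathcal D$ be the set of degenerations $(S,S',Y)$ of $(T_0,T'_0,X^0)$. All of them satisfy $\Lambda_kY_k=Y_k\Lambda'_k$. Write the polar decomposition as $Y_k=U_ke^{H_k}$, with $U_k$ orthogonal and $H_k$ symmetric, and put $G_k=U_kH_kU_k^\top$. The matrix $Y_k^\top Y_k$ commutes with $\Lambda'_k$, and so does $H_k$. Hence $\Lambda_kU_k=U_k\Lambda'_k$ and
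\begin{equation}\label{eq:trace}
\tr(G_k\Lambda_k)=\tr(H_k\Lambda'_k).
\end{equation}
For $\kappa>0$ consider on $\mathcal D$ the continuous function
\[
\Psi=\|m(S)-\lambda\|^2+\|m(S')-\lambda'\|^2+\kappa\sum_k\|H_k\|^2 .
\]
Let $\eta>0$ be the smallest entry of $\lambda$ and $\lambda'$. We have $\lambda\in\mathcal M(C_0)$ and $\lambda'\in\mathcal M(C'_0)$, and $D,D'$ can be chosen independently. So by Lemma \ref{lem:dense} some rescaling makes the sum of the first two terms smaller than $\eta^2$. Fix $\kappa$ so small that $\Psi<\eta^2$ there. A bound on $H_k$ confines $Y_k$ to a compact set of invertible matrices, so the sublevel sets of $\Psi$ are compact. Let $(S,S',Y)$ be a minimizer. Since $\Psi<\eta^2$ there, both $S$ and $S'$ are full.

Put $Z_k=\diag(m_k(S)-\lambda_k)$ and $Z'_k=\diag(m_k(S')-\lambda'_k)$. We rescale the minimizer by $D_k=e^{-tZ_k}$, $D'_k=e^{-tZ'_k}$ and differentiate each term of $\Psi$ at $t=0$.

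Let $z(x)=\sum_kZ_k(x_k,x_k)$. The distribution $S^2$ is replaced by the normalization of $S^2e^{-2tz}$. The first term of $\Psi$ therefore has derivative $-4\operatorname{Var}_{S^2}(z)\leq0$. In the same way, the second term has nonpositive derivative.

For the third term, let $A_k=Y_k^\top Y_k=e^{2H_k}$. Then $\|H_k\|^2=\frac14\tr\big((\log A_k)^2\big)$ and $\dot A_k=Z'_kA_k+A_kZ'_k-2Y_k^\top Z_kY_k$. Consequently
\[
\frac{d}{dt}\|H_k\|^2=\tr(H_kA_k^{-1}\dot A_k)=2\tr(H_kZ'_k)-2\tr(G_kZ_k).
\]
By \eqref{eq:trace} and \eqref{eq:two}, the sum of these derivatives is
\[
2\langle S',\widehat HS'\rangle-2\langle S,\widehat GS\rangle=f'(0)-f'(1),\qquad f(s)=\log\|e^{s\widehat H}S'\|^2 .
\]
Here we used that $S$ is the normalization of $Ue^{\widehat H}S'$. Expanding $S'$ in eigenvectors of $\widehat H$ shows that $f$ is convex, and strictly convex unless $S'$ is itself an eigenvector.

All three derivatives are thus nonpositive, and their sum vanishes at the minimizer. So $f'(0)=f'(1)$ and $S'$ is an eigenvector of $\widehat H$. In particular, $\widehat HS'$ vanishes outside $\supp S'$. As $S'$ is full and has distance at least three, \eqref{eq:off} shows that every $H_k$ is diagonal. One more rescaling, by $D_k=I$ and $D'_k=e^{H_k}$, gives a degeneration $(S,S'',U)$ of the original triple in which every $U_k$ is orthogonal and $S''$ is full.

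\medskip\noindent\emph{Step 3: no limit is needed.}
Take rescalings of the original triple that converge to $(S,S'',U)$. By Lemma \ref{lem:matrix} in the appendix, we may correct them by rescalings that tend to the identity, so that their matrices have the form $U_k(I+N_k)$. Here $\nu=\max_k\|N_k\|$ tends to zero along the sequence, and $N_k$, $N_k^2$ and $U_kN_kU_k^\top$ have zero diagonal.

Let $T,T'$ now denote the tensors of a member of this sequence. Since $T'\to S''$, all entries of $m(T')$ are eventually at least some fixed $\gamma>0$. The tensor
\[
R=\Big(\bigotimes_j(I+N_j)\Big)T'=T'+\sum_jN_j^{[j]}T'+O(\nu^2)
\]
is a multiple of $U^\top T$. Applying \eqref{eq:two} to $T$ and $U_kN_kU_k^\top$ gives $\langle R,N_k^{[k]}R\rangle=0$. We expand this identity:
\[
0=\langle T',N_k^{[k]}T'\rangle+\sum_j\langle N_j^{[j]}T',N_k^{[k]}T'\rangle+\sum_j\langle (N_k^\top)^{[k]}T',N_j^{[j]}T'\rangle+O(\nu^3).
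\]
All terms with $j\neq k$ vanish by \eqref{eq:three}. The first term, and the term $j=k$ of the last sum, vanish by \eqref{eq:two} because $N_k$ and $N_k^2$ have zero diagonal. What remains is $\|N_k^{[k]}T'\|^2=O(\nu^3)$ for every $k$, with a constant that depends only on $K$. By \eqref{eq:two} we get $\gamma\nu^2=O(\nu^3)$. Hence $\nu=0$ from some point of the sequence on, and $U_k$ is an actual rescaling of $X_k$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}(b)}]
We have $DP=UD'P'$, and $U_k$ has the same blocks as $X_k$. Fix a cell $B$ of row blocks and the matching cell $B'$ of column blocks. Restrict $DP$ and $\pi$ to $B$, restrict $D'P'$ and $\pi'$ to $B'$, and restrict each $U_k$ to $B_k\times B'_k$. The restricted $U_k$ are orthogonal, and the restricted tensors $T,T'$ satisfy $T=UT'$.

Let $|J|\leq d'-1$. Write $T$ and $T'$ as matrices $Q$ and $Q'$ whose rows are indexed by the letters in the positions $J$. Distinct rows of $Q'$ have disjoint supports, so $Q'Q'^\top=\diag(\pi'_J)$, where $\pi'_J$ is the $J$-marginal. With $U_J=\bigotimes_{j\in J}U_j$ we obtain
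\begin{equation}\label{eq:gram}
QQ^\top=U_J\diag(\pi'_J)U_J^\top .
\end{equation}
Fix $k\in J$ and letters $z$ in the positions $J\setminus\{k\}$. Let $M$ be the principal submatrix of $QQ^\top$ with indices $(a,z)$, $a\in B_k$. Since $d\geq2$, it is diagonal, with entries $\pi_J(a,z)$. By \eqref{eq:gram} it also equals $U_k\Delta U_k^\top$, where $\Delta$ is diagonal with
\[
\Delta(b,b)=\sum_{z'}\pi'_J(b,z')\prod_{j\in J\setminus\{k\}}U_j(z_j,z'_j)^2 .
\]
From $MU_k=U_k\Delta$ we get $\pi_J(a,z)=\Delta(b,b)$ whenever $U_k(a,b)\neq0$. The block is connected, so $\pi_J(a,z)$ does not depend on $a\in B_k$. This holds for every $k\in J$ and every $z$, so $\pi_J$ is constant. Exchanging the two sides proves the claim for $\pi'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:unique}}]
For (i)--(iii), take an alternative of distance $d'\geq3$ and let $\pi$ be given by Theorem \ref{thm:main}. It has the same support as $P$. Suppose that $a\neq a'$ lie in the same row block of $X_k$. We derive a contradiction in each case.

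(i) The function $\pi$ has strength two on the cells. Summing over the cells gives $\pi_{kj}(a,c)=\pi_{kj}(a',c)$ for all $j\neq k$ and all $c$. So $(a,c)$ occurs exactly if $(a',c)$ does.

(ii) Write $\pi^*=\pi e^{g}$ with $g(x)=\sum_jg_j(x_j)$. Let $\bar g$ arise from $g$ by averaging each $g_j$ over each block. Put $g^\circ=g-\bar g$ and $\bar\pi=\pi e^{\bar g}$. Since $\bar g$ is constant on cells, $\bar\pi$ has strength two on the cells, and hence $\sum_x\bar\pi(x)g^\circ(x)=0$. Also $\sum_x\pi^*(x)g^\circ(x)=0$, because $\pi^*$ has uniform marginals. Subtracting gives
\[
\sum_x\bar\pi(x)\big(e^{g^\circ(x)}-1\big)g^\circ(x)=0 .
\]
Every term is nonnegative, so $g^\circ=0$ on $\supp P$ and $\pi^*=\bar\pi$. As in (i), $\pi^*_{kj}(a,c)=\pi^*_{kj}(a',c)$ for all $j\neq k$ and all $c$.

(iii) Take $x\in\supp P$ with $x_k=a$, and choose $d'-2$ further positions. By strength $d'-1$, the cell of $x$ contains a word of $\supp P$ that has the letter $a'$ at $k$ and agrees with $x$ in those positions. Hence $d\leq K-d'+2$.

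(iv) There are finitely many possible supports $C'$ of $P'$. For a fixed $C'$ the alternatives form a semialgebraic set, so it suffices to show that each of them is isolated. Let $(P',X)$ and $(P'',\tilde X)$ be alternatives with support $C'$, and put $I+E_k=\tilde X_k^{-1}X_k$ and $\nu=\max_k\|E_k\|$. For small $\nu$ we have $P''=P'+\widehat EP'+O(\nu^2)$. Thus $\widehat EP'$ is $O(\nu^2)$ outside $C'$. By \eqref{eq:off}, the off-diagonal entries of all $E_k$ are $O(\nu^2)$, with a constant that depends only on $P'$. The columns of $E_k$ sum to zero, so the same holds for the diagonal entries. Hence $\nu=O(\nu^2)$, which forces $\nu=0$ when $\tilde X$ is close to $X$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:dual}}]
The assumption gives $\hat t_k>0$. Put $X_k(a,b)=t_k(a)\chi(ab)/\hat t_k(b)$. This is a rescaled character table, so it is invertible, and its columns sum to one. By orthogonality of characters,
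\[
(XP')(x)\propto\prod_kt_k(x_k)\sum_{y\in C^\perp}\chi(x\cdot y)=|C^\perp|\,\mathbf 1_C(x)\prod_kt_k(x_k).
\]
Both $XP'$ and $P$ have total sum one, so they are equal.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:linear}}]
Suppose some component has no two equal coordinates. It has no zero coordinate either, so its dual has distance at least three. The dual is full, because the component has no word of weight one. Apply Lemma \ref{lem:dual} to this component. On the remaining coordinates use the same source on both sides, independent of the component, together with identity matrices. This gives a non-identifiable source with support $C$.

Conversely, let a source $P$ with support $C$ have an alternative for which the set $A$ of all $k$ such that $X_k$ is not a permutation matrix is nonempty. Let $k\in A$. The orthogonal $2\times2$ matrix $U_k$ is not monomial, so its four entries are nonzero and their product is negative. The same holds for $X_k$. Every column of $X_k$ has a positive entry, since it sums to one. Hence $X_k$ has exactly one negative entry, and some row $z_k$ of $X_k$ is strictly positive.

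Let $x\in C$. The slice of $P$ obtained by fixing the letters $x_{A^c}$ is nonzero. It is the image under $\bigotimes_{k\in A}X_k$ of a slice of $P'$, which is therefore nonzero as well as nonnegative. So its entry at $z=(z_k)_{k\in A}$ is positive. This shows that $(z,x_{A^c})\in C$ for every $x\in C$. In particular $(z,0)\in C$, and by linearity $(0,x_{A^c})\in C$. Thus $C$ is the product of a code $C_A$ on $A$ and a code on $A^c$.

The set $C_A\times\{0\}$ is the intersection of $C$ with a cell. By strength two, any two coordinates in $A$ take all four pairs of values on it. So the components of $C$ inside $A$ have no two equal coordinates.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:generic}}]
Fix partitions of the alphabets into blocks, not all singletons. Call the nonempty intersections $F=C\cap B$ with cells \emph{fibres}. Let $\mathcal A\subset\R^C$ be the space of functions $\sum_kg_k(x_k)$. For a fibre $F$, let $\mathcal Q_F$ be spanned by the functions $\mathbf 1_F(x)f(x_j,x_k)$, where $j\neq k$ and $f$ has sum zero on $B_j\times B_k$. Put $\mathcal Q=\bigoplus_F\mathcal Q_F$. The positive functions on $C$ of strength two on the cells form an open subset $\mathcal U$ of the linear space $\mathcal Q^\perp$.

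By Theorem \ref{thm:main}, if $P$ has an alternative with these row blocks, then $2\log P$ lies in the image of
\[
\mathcal U\times\mathcal A\to\R^C,\qquad(\pi,g)\mapsto\log\pi-g .
\]
This image is invariant under adding constants, and there are only finitely many partitions. So if the non-identifiable sources have positive measure, we may assume that our partitions occur for such a source and that the image has positive measure. By Sard's theorem, the differential is then onto at some $(\pi,g)$:
\[
\{\delta/\pi:\delta\in\mathcal Q^\perp\}+\mathcal A=\R^C .
\]
Use the inner product weighted by $\pi$. The space $\mathcal Q$ is orthogonal to the first summand, so no nonzero element of $\mathcal Q$ is orthogonal to $\mathcal A$. It is also orthogonal to all functions that are constant on cells. Therefore
\[
\dim\mathcal Q\leq\sum_k\ \sum_{\text{blocks }B_k}(|B_k|-1).
\]
On the other hand, $\mathcal Q_F$ contains the centred functions of a single letter on $F$. By strength two they span a space of dimension $n_F=\sum_k(|B_k|-1)$. As $C$ is full, every block is used by at least one fibre, so $\sum_Fn_F$ is at least the right-hand side above. Equality must hold throughout. Hence each block with more than one letter is used by exactly one fibre, and $\dim\mathcal Q_F=n_F$ for every $F$.

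The last equality says that, on $F$, every function of two letters is a sum of functions of one letter. These sums thus form an algebra that contains the constants and separates the points of $F$. So they are all functions on $F$, and $|F|=1+n_F$.

(i) Take two letters in one block. All words containing either of them lie in one fibre, which has at most $1+\sum_k(L_k-1)$ words. This contradicts the hypothesis.

(ii) Identify the alphabets with $\F_2$. A simplex code of distance at least three has a dual of distance three. Its $K$ coordinate characters and the constant function form a basis of $\R^C$. Hence the sources of Lemma \ref{lem:dual} fill a nonempty open set, and none of them is identifiable. Translating the code only renames letters.

Conversely, suppose that the non-identifiable sources have positive measure. Some block equals $\F_2$, so there is only one fibre. Then all blocks equal $\F_2$, and $|C|=r$ with $r=K+1$. Take an alternative with these blocks. Put $T=DP$ and $T'=D'P'$, normalized so that $\pi$ and $\pi'$ are distributions.

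The $r\times r$ matrix with rows $T(x)\,(1,(-1)^{x_1},\ldots,(-1)^{x_K})$, $x\in C$, has orthonormal columns by strength two. So its rows are orthonormal. This says that $\pi$ is uniform on $C$ and that distinct words have distance $r/2$. Strength two now gives $4\mid r$, and $r/2\geq3$ gives $r\geq8$.

By Theorem \ref{thm:main}(b), the Walsh--Fourier coefficients $\hat\pi'(J)$ vanish for $0<|J|<r/2$. Let $\sigma$ be the matrix that flips a bit, and put $\Gamma=I+\sum_k\sigma^{[k]}$. Its eigenvalue on the character of $J$ is $r-2|J|$. Since $C'=\supp P'$ has distance at least three, $\langle\Gamma\pi',\pi'\rangle=\|\pi'\|^2$ and $\|\Gamma\pi'\|^2=r\|\pi'\|^2$. Thus $\langle\Gamma\pi',(\Gamma-rI)\pi'\rangle=0$, that is,
\[
\sum_J\hat\pi'(J)^2\,|J|\,(2|J|-r)=0 .
\]
No term is negative, so only $J=\emptyset$ and $|J|=r/2$ can have nonzero coefficients. Hence $\Gamma\pi'$ is constant. The balls of radius one around the words of $C'$ are disjoint, so they cover $\F_2^K$ and $\pi'$ is uniform on $C'$. Consequently $T'=\sqrt{\pi'}$ is a multiple of $\mathbf 1_{C'}$, and $\Gamma T'$ is a positive constant.

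Apply $U$ to this last statement. With $\rho_k=U_k\sigma U_k^\top$ we get
\[
(I+\widehat\rho\,)T=c\bigotimes_kU_k(1,1)^\top,\qquad c>0 .
\]
The left side has at most $r^2$ nonzero entries. Suppose the symmetric matrix $\rho_k$ is not diagonal. Then the left side is nonzero at every word obtained from a word of $C$ by flipping bit $k$. These words form a full code. So the product on the right has no zero entry, and $2^{r-1}\leq r^2$, which is false for $r\geq8$.

Every $\rho_k$ is therefore diagonal, and the rows of $U_k$ are $\pm(1,1)/\sqrt2$ and $\pm(1,-1)/\sqrt2$ in some order. After a translation of $C$,
\[
T(x)\propto\Big|\sum_{y\in C'}(-1)^{x\cdot y}\Big| .
\]
The absolute value equals $|C'|$ at $x=0$, and $T$ is constant on its support. So $C$ is the set of all $x$ for which $x\cdot y$ is constant on $C'$, which is a linear space. It has $K+1$ elements, and by strength two its $K$ coordinates are distinct nonzero linear forms. It is a simplex code.
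\end{proof}

\section{Appendix}\label{sec:appendix}
We prove the two scaling facts used above. The first is a standard property of information projections \cite{Csiszar}. The second uses the notion of total support from matrix scaling \cite{SK}.

\subsection{Scaling a distribution}
\begin{lemma}\label{lem:dense}
Let $T$ be a unit tensor with support $C$. The tuples $m(DT/\|DT\|)$ are dense in $\mathcal M(C)$.
\end{lemma}
\begin{proof}
Let $\mu_0$ be a strictly positive distribution on $C$. Among the distributions $\mu$ on $C$ with the same one-letter marginals, minimize $\sum_x\mu(x)\log(\mu(x)/T(x)^2)$. The minimizer is strictly positive, since otherwise a small step towards $\mu_0$ would decrease the objective. By Lagrange multipliers it has the form $T(x)^2\prod_kt_k(x_k)$ with $t_k>0$. So the marginals of $\mu_0$ are attained with $D_k=\diag(\sqrt{t_k})$. Such marginals are dense in $\mathcal M(C)$.
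\end{proof}

\subsection{Scaling a matrix}
In this subsection the index $n$ numbers the members of a sequence.
\begin{lemma}\label{lem:matrix}
Let $A$ be an invertible matrix, and let positive diagonal rescalings $A_n=D_nA(D'_n)^{-1}$ converge to an orthogonal matrix $U$. Then there are positive diagonal matrices $E_n,E'_n\to I$ such that $E_nA_n(E'_n)^{-1}=U(I+N_n)$, where $N_n\to0$ and the matrices $N_n$, $N_n^2$ and $UN_nU^\top$ have zero diagonal.
\end{lemma}
\begin{proof}
The statement is unaffected by permutations of the rows and of the columns. As $A$ is invertible, we may assume that its diagonal has no zero. Consider the directed graph with an edge $a\to b$ whenever $A(a,b)\neq0$. Ordering its strongly connected components suitably makes $A$ block upper triangular. Then $U$ is block upper triangular and orthogonal, hence block diagonal. So the block diagonal parts $Y_n$ of $A_n$ converge to $U$.

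Every nonzero position $(a,b)$ in a diagonal block of $A$ lies on a directed cycle. Completing this cycle by fixed points gives a permutation $\tau$ with $\tau(a)=b$ and $\prod_iA(i,\tau(i))\neq0$. The ratio $\prod_iA_n(i,\tau(i))/\det A_n$ does not depend on $n$. Passing to the limit shows that $U(a,b)\neq0$. Thus $U$ and all $Y_n$ have the same support and the same signs.

On this support, the arrays of the form $\alpha_a-\beta_b$ form a linear space. It contains the entrywise logarithm $\log(Y_l/Y_n)$ for all $l$, and hence also the limit $\log(U/Y_n)$. The latter tends to zero as $n\to\infty$. Using a fixed linear right inverse, we can represent it by vectors $\alpha^{(n)},\beta^{(n)}\to0$. Put $E_n=\diag(e^{\alpha^{(n)}})$ and $E'_n=\diag(e^{\beta^{(n)}})$. Then $E_nY_n(E'_n)^{-1}=U$. So $N_n=U^\top E_nA_n(E'_n)^{-1}-I$ tends to zero and is strictly block upper triangular, as are $N_n^2$ and $UN_nU^\top$.
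\end{proof}

\section{Open problems}\label{sec:open}
Classification: Theorem \ref{thm:linear} decides which binary linear codes carry only identifiable sources. For nonlinear codes and larger alphabets we have the necessary structure of Theorem \ref{thm:main} and the sufficient conditions of Theorem \ref{thm:unique}, but no exact criterion.

Stability: Our proof uses compactness and gives no bound on the number of samples needed to estimate the source.

Algorithms: We do not know how to find the code and the channels in time polynomial in $K$, the alphabet sizes and $|C|$.

Non-injective channels: A common generalization of Theorem \ref{thm:main} and the Lovitz--Petrov theorem would have to allow linear dependencies among the columns of a channel.

\end{document}
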